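# SHARP THRESHOLDS FOR REPLICATION VARIANCE ESTIMATION WITH NONDIFFERENTIABLE SURVEY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Replicate weights are routinely applied to survey statistics that are not differentiable, such as quantiles or the distribution of distances from an estimated center. We relate the success of this practice to the sum $\kappa$ of the multipliers in the variance formula. We study locally regular estimating equations whose replicate solutions are consistent, and call a method valid if it agrees to first order with the same method applied to the linearized estimator.

For a fixed population, with only a second moment bound on the design and the replicates, a method is valid when $\kappa=o(n^{1/(r+1)})$, where $r$ measures the dimension of the nonsmoothness. For distances from the mean of $p$ variables with a smooth, compactly supported density, we find the exact worst-case threshold. It is $n^{1/(p+1)}$ for Euclidean distance and $n^{1/2}$ for Manhattan distance.

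If the sampled values are independent given the design and any cluster effects, the condition relaxes to $\kappa=o(n^2\sigma^2)$, where $\sigma$ is the order of the standard error. This condition is also sharp. In that setting, the delete-one-cluster jackknife with no dominant cluster is valid as soon as the mean cluster size diverges.

*AMS subject classifications:* Primary 62D05; secondary 62G09.

*Keywords and phrases:* jackknife, replicate weights, design effect, estimating equations, distance distribution.

**1. Introduction.** Most users of a complex survey never see its design. They receive columns of replicate weights, recompute their statistic once per column, and combine the squared deviations with published multipliers. The columns are built to give the right variance for totals and smooth functions of totals (Krewski and Rao 1981). Many statistics of interest, however, count the observations on one side of an estimated boundary.

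Wang and Opsomer (manuscript; see also Wang and Opsomer 2011) met this problem in outlier screening. Their statistic is the weighted fraction of units within distance $d$ of an estimated mean or median. They allow general designs, restricted mainly by a bounded design effect and normality of linear estimators. They report that recomputing the statistic in every delete-one replicate is inconsistent, and they introduce a kernel estimate whose bandwidth must be chosen with care. They suggest that deleting enough units at a time would also work, but leave open how many.

Published answers concern particular methods and sampling structures. For independent observations, Shao and Wu (1989) showed that the delete-$k$ jackknife works for quantiles when $k/\sqrt n\to\infty$ and $n-k\to\infty$. Li, Ertefaie and van der Laan (2026) allow a growing number of jackknife groups under conditions on the remainder. Balanced repeated replication (BRR) for quantiles in stratified samples is treated by Shao and Wu (1992), and Fay's variant by Rao and Shao (1999). Hagemann (2017) covers a bootstrap for regression quantiles with bounded clusters. Simulations by Rao, Wu and Yue (1992) suggested that deleting one primary sampling unit (PSU) at a time can work for the median. We know of no general theorem explaining this.

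We treat arbitrary nonnegative replicate weights through one number, the sum $\kappa$ of the multipliers. There are three main findings, each under the regularity conditions of Section 3.

First, for a fixed population, a second moment bound on linear statistics makes every method with $\kappa=o(n^{1/(r+1)})$ valid. No independence, normality or smoothing is used. For populations from a regular model, $r$ is at most the number of parameters. For the distance distribution one may take $r=p$, with any norm and either center.

Second, this rate is exact for distances from the mean, and it depends on the geometry of the norm. To be valid under every design with bounded design effect, the delete-$k$ jackknife needs $k\gg n^{p/(p+1)}$ for Euclidean distance and $k\gg n^{1/2}$ for Manhattan distance. Below these rates we construct a design under which linear estimators behave as in Bernoulli sampling, while replication misses the error in the center. The construction uses a Fourier computation of the kind found in discrepancy theory (Beck and Chen 1987) and for ridge functions (Candès 1999).

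Third, for noninformative designs the dimension drops out, and the sharp condition is $\kappa=o(n^2\sigma^2)$. This settles when the delete-one-PSU jackknife is valid for the class of estimators studied here. Uniform bounds on increments, such as those used for numerical derivatives by Hong, Mahajan and Nekipelov (2015), lose a logarithm. We avoid the loss by bounding increments only at the estimator, through a first moment count in the spirit of the Kac–Rice formula.

Sections 2 and 3 give the notation and assumptions, and Section 4 the results. Appendix A verifies the population conditions under a model. Appendix B contains the longer proofs.

**2. Estimators and Replication Methods.** A sample $S$ of expected size $n$ is drawn from a population with values $y_1,\dots,y_N$, and $n\to\infty$. We write $|\cdot|$ for the Euclidean norm, $K$ for a fixed large constant, and $c,C$ for positive constants that do not depend on $n$.

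The weights $w_i=w_i^{(0)}$ and the replicate weights $w_i^{(l)}$, $1\le l\le L$, are nonnegative, vanish off $S$ and sum to one. For a variable $z$, put
$$w(z)=\sum_i w_iz_i,\qquad P_Nz=\frac1N\sum_i z_i,\qquad v_l=w^{(l)}-w .$$

Let $\psi_\theta(y)\in\mathbb R^q$ be a jointly Borel estimating function. The parameter ranges over a fixed open ball $\Theta\subset\mathbb R^q$ that contains the closed ball of radius $1/K$ about the target $\theta_0$. A point is a *root* of a function $F$ if, in every neighborhood of the point, each coordinate of $F$ has infimum at most zero and supremum at least zero. This covers exact zeros, and minimizers of a convex loss with subgradient $F$. If $g$ and $e$ are continuous, then

$$|F-g|\le e\ \text{ near a root }\theta\quad\Longrightarrow\quad |g(\theta)|\le\sqrt q\,e(\theta).\tag{1}$$

Let $\hat\theta^{(l)}$ be a measurable root of $\theta\mapsto w^{(l)}(\psi_\theta)$, with $\hat\theta=\hat\theta^{(0)}$. Put $\Delta_l=\hat\theta^{(l)}-\hat\theta$ and $Z_l=v_l(\psi_{\theta_0})$. Given multipliers $c_l>0$ and the Jacobian $A$ of Section 3, define
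$$\hat V=\sum_l c_l\Delta_l\Delta_l^\top,\qquad \hat V_{LIN}=\sum_l c_l(A^{-1}Z_l)(A^{-1}Z_l)^\top .$$

Let $\sigma$ be the order of the standard error. The method is *valid* if $\hat V-\hat V_{LIN}=o_p(\sigma^2)$. A valid method inherits its first-order behavior for linear statistics, whether that is consistency or a chi-squared limit with few replicates.

The *total multiplier* and the *step* of the method are
$$\kappa=\sum_l c_l\ge 1/K,\qquad h=\sigma/\sqrt\kappa .$$
If the multipliers depend on the sample, $\kappa$ denotes a nonrandom sequence with $\sum_l c_l/\kappa\to1$ in probability. The step is the typical size of $\Delta_l$, and it acts as a bandwidth.

| Method | $\kappa$ |
|---|---|
| BRR, bootstrap | $1$ |
| Successive differences | $4$ |
| Fay's method with factors $1\pm a$ | $a^{-2}$ |
| Jackknife with $G$ groups | $G-1$ |
| Delete-$k$ jackknife | $(n-k)/k$ |
| Delete-one-PSU jackknife | number of PSUs minus number of strata |

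For the converse results only, we require the replicates to have *comparable size*:

$$P\Big(\sum_l c_l|Z_l|^3\le K\sigma^2h\Big)\to1.\tag{2}$$

Our leading example is the distance distribution. For a norm $\|\cdot\|$ on $\mathbb R^p$ and $d>0$, let $I_\gamma(y)=1\{\|y-\gamma\|\le d\}$ and

$$\theta=(\gamma,D),\qquad \psi_\theta(y)=\big(\gamma-y,\ D-I_\gamma(y)\big).\tag{3}$$

We use the root $\hat\mu=w(y)$, $\hat D=w(I_{\hat\mu})$, and its replicate versions. The median-based estimator replaces $\gamma-y$ by a subgradient of $\gamma\mapsto\|y-\gamma\|$.

Write $\hat V(\hat D)$ for the last diagonal entry of $\hat V$. For (3), the same entry of $\hat V_{LIN}$ is $\sum_l c_lv_l(I_{\gamma_0}+\zeta^\top y)^2$, where $\zeta$ is the gradient in $\gamma$ of the limiting distance distribution. This gradient is what Wang and Opsomer estimate by a kernel. The naive estimator $\hat V_{NV}=\sum_l c_lv_l(I_{\hat\mu})^2$ ignores it.

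**3. Assumptions.** As in Huber (1967), consistency is separated from the local analysis.

ASSUMPTION 3.1. *We have $|A|+|A^{-1}|\le K$. For some $\bar\delta\to0$, with probability tending to one, all of $\hat\theta^{(0)},\dots,\hat\theta^{(L)}$ lie in the open ball $B$ of radius $\bar\delta$ about $\theta_0$.*

We may enlarge $\bar\delta$ so that $\bar\delta/\sigma\to\infty$. The next three assumptions are design-based. In them the population is fixed and $\sigma=n^{-1/2}$.

ASSUMPTION 3.2. *There is an event $\mathcal E$ with $P(\mathcal E)\to1$ such that, for every real variable $z$,*
$$E\Big[1_{\mathcal E}\Big\{(w(z)-P_Nz)^2+\sum_l c_lv_l(z)^2\Big\}\Big]\le Kn^{-1}P_Nz^2 .$$

We say that a design has *bounded design effect* if $c\le N\pi_i/n\le C$ and every Horvitz–Thompson mean has variance at most $Cn^{-1}P_Nz^2$. For such a design we use the Hájek weights $w_i=1/(\pi_i\hat N)$, where $\hat N=\sum_S1/\pi_i$. The first term in Assumption 3.2 is then controlled on $\mathcal E=\{N/2\le\hat N\le2N\}$. The second term asks that replication variances of means obey the same bound.

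ASSUMPTION 3.3. *The target $\theta_0$ is a root of $P_N\psi_\theta$, and $P_N|\psi_{\theta_0}|^2\le K$. Uniformly on shrinking neighborhoods of $\theta_0$,*
$$|P_N(\psi_\theta-\psi_{\theta'})-A(\theta-\theta')|=o(|\theta-\theta'|+n^{-3/4}).$$

ASSUMPTION 3.4. *The following holds for a fixed $r\ge1$ and each coordinate $g_\theta$ of $\psi_\theta$, after removing a term free of $y$ if necessary. Whenever $\max(\delta^2,n^{-3/4})\le\eta\le\delta\le1/K$, there are brackets $g^-_\theta\le g_\theta\le g^+_\theta$ for $|\theta-\theta_0|\le\delta$, and a finite family $\mathcal Z$ of variables, such that:*

1. *$P_N(g_\theta^+-g_\theta^-)\le K\eta$ and $\sum_{z\in\mathcal Z}P_Nz^2\le K\eta(\delta/\eta)^r$.*
2. *The functions $g^+_\theta-g^-_\theta$, and $g^+_\theta-g^+_{\theta'}$ for $|\theta-\theta'|\le\eta$, have the form $\sum_z a_zz$ with $\sum_z a_z^2\le1$.*

These two conditions are easier to judge under a model. Let $\omega(y;t,\delta)$ be the diameter of $\{\psi_\theta(y):\theta\in\Theta,\ |\theta-t|\le\delta\}$. Call the law of $Y$ *regular* if, for all $t\in\Theta$ and $\delta>0$,
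$$\omega\le K,\qquad E\,\omega(Y;t,\delta)\le K\delta,\qquad E|\psi_{\theta_0}(Y)|^4\le K,$$
and $m(\theta)=E\psi_\theta(Y)$ has a $K$-Lipschitz Jacobian $\dot m$.

These are conditions of Huber's type. They hold for quantiles, and for regression quantiles with bounded covariates, when the conditional density is bounded and Lipschitz. Lemma A.1 verifies them for distance distributions. Lemma A.2 derives Assumptions 3.3 and 3.4 from them.

The last assumption replaces Assumptions 3.2–3.4 when the design is noninformative. We condition on the sample, on all weights and on any latent stratum or cluster effects. The sampled units are labeled $1,\dots,n$, and $|v|_s$ denotes the $\ell_s$ norm of a weight vector.

ASSUMPTION 3.5. *The values $Y_1,\dots,Y_n$ are independent, with regular laws that may differ and have mean functions $m_i$. Also $n^{-1/2}\le\sigma\to0$, and:*

1. *$1/K\le nw_i\le K$, and the eigenvalues of $n^{-1}\sum_i\operatorname{Cov}\psi_{\theta_0}(Y_i)$ are at least $1/K$.*
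2. *The function $\Psi=\sum_i w_im_i$ satisfies $|\Psi(\theta_0)|+|\dot\Psi(\theta_0)-A|\le K\sigma$.*
3. *$\sum_l c_l|v_l|_2^2\le K/n$ and $\sum_l c_l\{|v_l(m(\theta_0))|^2+|v_l(\dot m(\theta_0))|^2\}\le K\sigma^2$.*

Parts 2 and 3 involve only linear statistics. Cluster effects enter through differences among the $m_i$, and they can make $\sigma$ much larger than $n^{-1/2}$.

**4. Main results.**

4.1. *A reduction.* For a family $x=(x_l)$, write $|x|_c=(\sum_l c_l|x_l|^2)^{1/2}$. Both positive theorems rest on the following lemma.

LEMMA 1. *Let Assumption 3.1 hold, with $|Z|_c=O_p(\sigma)$. Suppose that for each $\epsilon>0$ there are $\rho_l\ge0$ with $|\rho|_c=o_p(\sigma)$ such that, with probability at least $1-\epsilon$ for large $n$, all $\theta\in B$ and all $l$ satisfy*

$$|w(\psi_\theta-\psi_{\hat\theta})-A(\theta-\hat\theta)|\le\epsilon(h+|\theta-\hat\theta|),\tag{4}$$

$$|v_l(\psi_\theta-\psi_{\theta_0})|\le\rho_l+\epsilon(h+|\theta-\hat\theta|).\tag{5}$$

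*Then $|\Delta+A^{-1}Z|_c=o_p(\sigma)$, and the method is valid.*

PROOF. By (1) and (4), $|w(\psi_{\hat\theta})|\le\sqrt q\,\epsilon h$. Adding (4) and (5) and applying (1) at $\hat\theta^{(l)}$ gives
$$|A\Delta_l+Z_l|\le\sqrt q\,\{\rho_l+3\epsilon(h+|\Delta_l|)\}.$$
Hence $|A\Delta+Z|_c\le C\{|\rho|_c+\epsilon(\sigma+|\Delta|_c)\}$. For small $\epsilon$ this gives $|\Delta|_c=O_p(\sigma)$, and then the first claim. The second follows by the Cauchy–Schwarz inequality. $\square$

4.2. *General designs.*

THEOREM 1. *Under Assumptions 3.1–3.4, if $\kappa=o(n^{1/(r+1)})$, then*
$$\hat\theta-\theta_0=-A^{-1}w(\psi_{\theta_0})+o_p(n^{-1/2})$$
*and the replication method is valid in design probability.*

PROOF. See Appendix B. $\square$

Methods with bounded $\kappa$ meet the rate condition for every $r$. Under these assumptions they need no kernel, including for the median-based distance distribution.

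We next show that the rate cannot be improved. Call a norm *curved* if it is $C^2$ away from the origin and its unit sphere has positive Gaussian curvature. Euclidean and fixed Mahalanobis norms are curved. Call a norm *polyhedral* if its unit ball is a polytope, as for the Manhattan norm.

A statement holds *for typical populations* if it holds along every sequence chosen from some sets of populations whose model probability tends to one.

THEOREM 2. *Consider (3) for populations drawn independently from a compactly supported $C^2$ density, with $n/N\to0$. Let $r=p$ if the norm is curved and $r=1$ otherwise. Fix $K$ and $\epsilon>0$. For typical populations there is a design with $\pi_i=n/N$ and the following properties.*

1. *It has bounded design effect, with a constant depending on $K$ and $\epsilon$.*
2. *It can be coupled with Bernoulli sampling so that the two Horvitz–Thompson means differ by $o_p(n^{-1/2})$ for every variable with a bounded population moment of some order above two.*
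3. *Every replication method that satisfies (2), $w_i^{(l)}\le Kw_i$ and $\kappa\ge n^{1/(r+1)}/K$ has*
$$\limsup P\big(|\hat V(\hat D)^{1/2}-\hat V_{NV}^{1/2}|>\epsilon n^{-1/2}\big)\le\epsilon .$$

PROOF. See Appendix B. $\square$

The design leaves a thin empty shell around the sphere centered at its own sample mean, so most replicates move no unit across the boundary. For a curved norm, the perturbations belonging to different centers can be made nearly orthogonal. A wider gap is then possible at the same design effect.

COROLLARY 1. *In the setting of Theorem 2, let the norm be curved $(r=p)$ or polyhedral $(r=1)$. With $\mu=EY$, suppose that*

$$\operatorname{Var}\{I_\mu(Y)+\zeta^\top Y\}\ne\operatorname{Var}I_\mu(Y).\tag{6}$$

*For typical populations, the delete-$k$ jackknife with $k=o(n)$ is valid under every design with bounded design effect if and only if $k/n^{r/(r+1)}\to\infty$.*

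PROOF. Here $\kappa\sim n/k$. Averaging over the deleted subsets gives, on $\mathcal E$,
$$\sum_l c_lv_l(z)^2\le C\sum_i w_i^2\{z_i-w(z)\}^2\le Cn^{-1}w(z^2),$$
so Assumption 3.2 holds. Since $\max_l|v_l|_1\to0$ and $y$ is bounded, the replicate means are uniformly consistent. Enclosing the replicate balls between two fixed balls gives the same for $\hat D^{(l)}$. Sufficiency now follows from Lemmas A.1 and A.2 and Theorem 1.

For necessity, pass to a subsequence on which $k=O(n^{r/(r+1)})$. With equal weights, Hoeffding's inequality for sampling without replacement gives (2), with a constant that does not depend on the design. Also, $\sum_l c_lv_l(z)^2$ equals the sample variance of $z$ divided by $|S|$. Under the design of Theorem 2, the last diagonal entry of $n\hat V_{LIN}$ therefore tends to the left side of (6), and $n\hat V_{NV}$ tends to the right side. Take $\epsilon$ small. $\square$

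Condition (6) says that estimating the center changes the asymptotic variance. It can be met for every norm, because $\zeta$ depends only on the density on the sphere. One can therefore vary $\zeta$ while keeping the mean fixed and the other moments in (6) nearly fixed.

4.3. *Noninformative designs.* The design of Theorem 2 uses the values $y_i$ at a very fine scale. Assumption 3.5 excludes this, and much smaller steps become possible.

THEOREM 3. *Under Assumptions 3.1 and 3.5, if $\kappa=o(n^2\sigma^2)$, then the replication method is valid.*

The condition is the same as $nh\to\infty$. In other words, the boundary must pass a growing number of observations as one moves from the estimate to a typical replicate. The growth may be arbitrarily slow, but it cannot be dispensed with.

THEOREM 4. *Consider (3) with any norm and fixed $\gamma_0$, under Assumptions 3.1 and 3.5 and condition (2). Suppose that:*

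1. *The $Y_i$ have densities that are at most $K$ everywhere, and at least $1/K$ on a fixed neighborhood of some point of the sphere $\|y-\gamma_0\|=d$.*
2. *With probability tending to one, the eigenvalues of $\sum_l c_lv_l(Y)v_l(Y)^\top$ are at least $\sigma^2/K$.*

*If $1/K\le nh\le K$, then for every $x>0$,*
$$\liminf P\{\hat V(\hat D)>x\sigma^2\}>0 .$$
*In particular, the method is not valid.*

Both theorems are proved in Appendix B.

4.4. *The delete-one-PSU jackknife.* Suppose there are $n_I\to\infty$ sampled PSUs, with at least two in each stratum and none carrying more than $K/n_I$ of the weight. In a stratum with $s$ PSUs, a replicate deletes one, multiplies the weights of the others by $s/(s-1)$ and renormalizes. Its multiplier is $(s-1)/s$.

COROLLARY 2. *Take $\sigma=n_I^{-1/2}$, and let Assumptions 3.1 and 3.5 hold, except possibly part 3 of the latter. If $n/n_I\to\infty$, the delete-one-PSU jackknife is valid. If $n/n_I$ is bounded, it is not valid for (3) with fixed $\gamma_0$ under conditions 1 and 2 of Theorem 4.*

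PROOF. We have $n_I/2\le\kappa\le n_I$, so $nh$ has exact order $n/n_I$. The form of the weights gives
$$|v_{li}|\le C/n,\qquad |v_l|_1\le C/n_I,\qquad \sum_l|v_{li}|\le C/n .$$
The first two bounds imply Assumption 3.5(3), because $m_i(\theta_0)$ and $\dot m_i(\theta_0)$ are bounded. By Hölder's inequality,
$$\sum_l c_l|Z_l|^3\le\sum_l|v_l|_1^2\sum_i|v_{li}||\psi_{\theta_0}(Y_i)|^3\le \frac{C}{n_I^2\,n}\sum_i|\psi_{\theta_0}(Y_i)|^3 .$$
The weak law of large numbers now gives (2). Apply Theorems 3 and 4. $\square$

The scale $n_I^{-1/2}$ is the appropriate one when cluster effects are present. If the $Y_i$ share one law and Assumption 3.5(2) holds with $\sigma=n^{-1/2}$, then Theorem 3 again requires only $n/n_I\to\infty$.

Our converse results concern the mean-based distance distribution. For norms that are neither curved nor polyhedral, they place the design-based threshold between $n^{1/(p+1)}$ and $n^{1/2}$ without identifying it. Theorem 2 describes a worst case and makes no claim about designs in routine use.

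## APPENDIX A: MODEL-BASED RESULTS

LEMMA A.1. *Let $Y$ have a finite fourth moment and a bounded $C^2$ density $f$ whose first and second derivatives are integrable. Then its law is regular for the distance distribution, with any norm and either center.*

PROOF. For bounded $g$, the function $Eg(Y-\gamma)=\int g(x)f(x+\gamma)\,dx$ has bounded first and second derivatives. This gives the smoothness of $m$. The indicator varies over a $\delta$-ball of centers only for $y$ in a shell of probability $O(\delta)$.

It remains to bound the oscillation of a subgradient of $F(\gamma)=\|y-\gamma\|$. Subtract a supporting affine function at $t$ to obtain $\tilde F\ge0$. On the $\delta$-ball about $t$, subgradients of $\tilde F$ have length at most $\delta^{-1}\max_{|\gamma-t|\le2\delta}\tilde F(\gamma)$. The $2\delta$-ball lies in the convex hull of the points $t\pm ue_j$, where $u=2\sqrt p\,\delta$. The oscillation is therefore at most
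$$\frac2\delta\sum_{j=1}^p\{F(t+ue_j)+F(t-ue_j)-2F(t)\}.$$
Its expectation is $O(\delta)$, because $E\|Y-\gamma\|$ has a Lipschitz gradient. $\square$

LEMMA A.2. *Let the population consist of $N\ge n$ independent draws from a regular law. Suppose its root $\theta_0$ tends in probability to $\theta^*\in\Theta$, and put $A=\dot m(\theta^*)$. For typical populations, Assumptions 3.3 and 3.4 hold with $r=q$. Under the conditions of Lemma A.1 one may take $r=p$ for the distance distribution, and $r=1$ for (3) with a polyhedral norm.*

PROOF. Apply Bernstein's inequality on a grid of mesh $n^{-4/5}$, with dyadic radii. The failure probabilities are $O(\exp(-n^c))$, and there are polynomially many events. Hence, with probability tending to one,

$$P_N\,\omega(\cdot\,;t,\eta)\le C\eta\qquad(t\in\Theta,\ \eta\ge n^{-4/5}),\tag{7}$$

and $|(P_N-E)(\psi_t-\psi_{t'})|\le n^{-1/20}(|t-t'|+n^{-3/4})$ for all grid points $t,t'$. By (7), moving to the grid costs $O(n^{-4/5})$. Together with the law of large numbers, this proves Assumption 3.3.

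Take a maximal $\eta$-separated subset of the $\delta$-ball. Put $g^\pm_\theta=g_t\pm\omega(\cdot\,;t,\eta)$, where $t$ is the member nearest to $\theta$. Let $\mathcal Z$ consist of the bracket widths and the differences $g_t^+-g_{t'}^+$ for members with $|t-t'|\le3\eta$. There are $O((\delta/\eta)^q)$ of these, and each has $P_Nz^2\le C\eta$ by (7). For the distance distribution, $D$ enters only through a term free of $y$, so a net in $\gamma$ suffices.

Finally, consider (3) with $\|x\|=\max_ja_j^\top x$, one $a_j$ per facet. The first $p$ coordinates are $-y$ plus a term free of $y$, so only $I_\gamma$ needs brackets. Put $s_j(y)=a_j^\top(y-\gamma_0)-d$ and $\bar a=\max_j|a_j|$. Call facet $j$ active for $y$ if $|s_j(y)|\le\bar a\delta$ and $\max_ks_k(y)\le\bar a\delta$. There are three cases.

- If no facet is active, $I_\gamma(y)$ is constant over the $\delta$-ball and serves as both brackets.
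- If only facet $j$ is active, use $1\{s_j\le k\eta\}$ and $1\{s_j\le(k+1)\eta\}$, where $k=\lfloor a_j^\top(\gamma-\gamma_0)/\eta\rfloor$.
- If two or more are active, use $0$ and $1$. This set has volume $O(\delta^2)=O(\eta)$.

Use the last set as one cell. The other cells are the sets on which only $j$ is active and $k\eta<s_j\le(k+1)\eta$. The cells are disjoint, each has volume $O(\eta)$, and their union has volume $O(\delta)$. The cells and their union belong to a fixed Vapnik–Chervonenkis class. The relative deviation inequality therefore gives $P_N(Q)\le2P(Y\in Q)+n^{-3/4}$ for all these sets $Q$, with probability tending to one.

Every difference in Assumption 3.4(2) is a signed sum of boundedly many cell indicators. Take $\mathcal Z$ to be a constant multiple of these indicators. Then $\sum_zP_Nz^2\le C\delta$, which is the required bound with $r=1$. $\square$

## APPENDIX B: PROOFS

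### Proof of Theorem 1

Fix a coordinate $g_\theta$ and a pair $(\delta,\eta)$ as in Assumption 3.4. Terms free of $y$ are annihilated by $w-P_N$ and by $v_l$. Put
$$X^2=\sum_{z\in\mathcal Z}\{w(z)-P_Nz\}^2,\qquad X_l^2=\sum_{z\in\mathcal Z}v_l(z)^2 .$$
Since $0\le g^+_\theta-g_\theta\le g^+_\theta-g^-_\theta$ and all weights are nonnegative, the Cauchy–Schwarz inequality gives
$$|(w-P_N)(g_\theta^+-g_\theta)|\le K\eta+X,\qquad |v_l(g_\theta^+-g_\theta)|\le K\eta+X+X_l .$$
Telescope $g_\theta^+$ along a segment in steps of length at most $\eta$. For $\theta,\theta'$ in the $\delta$-ball, this yields

$$|(w-P_N)(g_\theta-g_{\theta'})|\le2K\eta+(3+|\theta-\theta'|/\eta)X,\tag{8}$$

$$|v_l(g_\theta-g_{\theta_0})|\le2K\eta+2X+4(\delta/\eta)X_l .\tag{9}$$

By Assumptions 3.2 and 3.4,

$$E\,1_{\mathcal E}\frac{X^2}{\eta^2}\le\frac{K^2}{n\delta}\Big(\frac\delta\eta\Big)^{r+1},\qquad E\,1_{\mathcal E}\frac{\delta^2}{\eta^2}\sum_l c_lX_l^2\le\frac{K^2\delta}{n}\Big(\frac\delta\eta\Big)^{r+1}.\tag{10}$$

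Fix $M\ge1$ and a small $\epsilon>0$. Let $\delta_j=2^jMn^{-1/2}$, for $j$ from $0$ up to the first index with $\delta_j\ge\bar\delta$. Let $\eta_0=\epsilon h$ and $\eta_j=\epsilon\delta_j$ for $j\ge1$. Since $\kappa=o(\sqrt n)$, we have $n^{3/4}h\to\infty$, so all these pairs are admissible for large $n$. Denote the corresponding variables by $X_{(j)}$ and $X_{l(j)}$.

The hypothesis on $\kappa$ gives $(\delta_0/\eta_0)^{r+1}=o(\sqrt n)$, while $\delta_j/\eta_j=1/\epsilon$ for $j\ge1$. Summing (10) over $j$ shows that
$$\max_jX_{(j)}/\eta_j=o_p(1),\qquad |\rho|_c=o_p(n^{-1/2}),\quad\text{where }\rho_l^2=16\sum_j(\delta_j/\eta_j)^2X_{l(j)}^2 .$$

Let $|\theta'-\theta_0|\le\delta_0/2$ and $\theta\in B$. Take the least $j$ with $|\theta-\theta_0|\le\delta_j$. If $j\ge1$, then $|\theta-\theta'|\ge\delta_j/4$. In all cases, therefore, $\eta_j\le4\epsilon(h+|\theta-\theta'|)$. Combine (8), (9) and Assumption 3.3, and sum the $\rho_l$ over coordinates. With probability tending to one, for all such $\theta,\theta'$ and all $l$,
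$$|w(\psi_\theta-\psi_{\theta'})-A(\theta-\theta')|\le C\epsilon(h+|\theta-\theta'|),$$
$$|v_l(\psi_\theta-\psi_{\theta_0})|\le\rho_l+C\epsilon(h+|\theta-\theta'|),$$
where $C$ does not depend on $M$ or $\epsilon$.

Assumption 3.3 and (1) give $P_N\psi_{\theta_0}=o(n^{-3/4})$. Assumption 3.2 then shows that $w(\psi_{\theta_0})$ and $|Z|_c$ are $O_p(n^{-1/2})$. Taking $\theta'=\theta_0$ and applying (1) at $\hat\theta$ proves the expansion of $\hat\theta$.

In particular, for large $M$ the choice $\theta'=\hat\theta$ is allowed with probability close to one. This gives (4) and (5), and Lemma 1 completes the proof. $\square$

### Two auxiliary inequalities

LEMMA B.1. *Let $X_i$ be independent centered vectors in $\mathbb R^q$. Suppose that $\sum_iE|X_i|^3\le Cn$ and that the eigenvalues of $\sum_i\operatorname{Cov}X_i$ are at least $cn$. Then, for $u\ge1$,*
$$\sup_xP\Big(\Big|\sum_iX_i-x\Big|\le u\Big)\le C'u^qn^{-q/2}.$$

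PROOF. Symmetrization gives $|Ee^{is^\top X_i}|^2\le1-s^\top\operatorname{Cov}(X_i)s+2|s|^3E|X_i|^3$. The characteristic function $\varphi$ of the sum therefore satisfies $|\varphi(s)|\le e^{-cn|s|^2/4}$ for $|s|\le s_0$, where $s_0>0$ is a constant. Esseen's (1968) inequality bounds the probability of any ball of radius $1/s_0$ by $C_qs_0^{-q}\int_{|s|\le s_0}|\varphi(s)|\,ds=O(n^{-q/2})$. Cover the ball of radius $u$ by such balls. $\square$

LEMMA B.2. *Let the $Y_i$ be independent with regular laws, and put $\xi_i(\theta)=\psi_\theta(Y_i)-m_i(\theta)$. For nonrandom $v\in\mathbb R^n$, let*
$$\Omega_v(t,\delta)=\sup_{\theta\in\Theta,\ |\theta-t|\le\delta}\Big|\sum_iv_i\{\xi_i(\theta)-\xi_i(t)\}\Big| .$$
*Then $(E\,\Omega_v^s)^{1/s}\le C_s(|v|_2\delta^{1/2}+|v|_s\delta^{1/s})$ for $s\ge2$.*

PROOF. Work with one coordinate, and let $X_i$ be the $i$th summand, viewed as a process in $\theta$. Let $X_{i1},X_{i2},\dots$ be independent copies of it. Let $(N_i)$ be independent of these and multinomial, with $n$ trials and equal probabilities.

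The sum $\sum_i\sum_{j\le N_i}X_{ij}$ has the law of a sum of $n$ i.i.d. processes drawn from the mixture of the laws of the $X_i$. Its conditional mean given $(X_{i1})_i$ is $P(N_1\ge1)\sum_iX_{i1}$, and $P(N_1\ge1)\ge1/2$. By Jensen's inequality, $E\Omega_v$ is at most twice the expected supremum of this i.i.d. sum.

For centered i.i.d. summands with an envelope of $L_2$ norm at most $b$, the expected supremum is at most $C\sqrt n\int_0^b\{1+\log N_{[\,]}(x)\}^{1/2}dx$, where $N_{[\,]}$ is the $L_2$ bracketing number (van der Vaart and Wellner 1996, Theorem 2.14.2). Here we may take $b=2K|v|_2(\delta/n)^{1/2}$. A cover by balls of radius $\epsilon^2\delta$ gives at most $(3/\epsilon^2)^q$ brackets of width $2\epsilon b$. Hence $E\Omega_v\le C|v|_2\delta^{1/2}$.

The Hoffmann-Jørgensen inequality (ibid., Proposition A.1.6) bounds $(E\Omega_v^s)^{1/s}$ by $C_s\{E\Omega_v+(\sum_iE\sup|X_i|^s)^{1/s}\}$. The last sum is at most $C|v|_s^s\delta$. $\square$

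### Proof of Theorem 2

Assume $EY=0$. We will choose a large $M$ and then a large $\Lambda$. Constants $C$ depend on neither, and constants $C_M$ do not depend on $\Lambda$. Put
$$\pi=n/N,\qquad\beta=\Lambda n^{-1/(2r+2)},\qquad H=\beta n^{-1/2},$$
so that

$$H\ge\Lambda n^{-3/4},\qquad nH\beta^r=\Lambda^{r+1}.\tag{11}$$

*Step 1: the perturbations.* Choose a smooth, compactly supported $\phi$ such that $|\phi|\le1$, $\phi=-1$ on $[-1,1]$, and $\int s^j\phi(s)\,ds=0$ for $0\le j\le p$.

To construct it, start from a smooth $\phi_0$ supported in $[-2,2]$ with the first two properties. Take smooth $\chi_0,\dots,\chi_p$ supported in $[1,2]$ with $\int s^j\chi_k=1\{j=k\}$. Then subtract $\sum_kb^{-k-1}(\int x^k\phi_0)\chi_k(s/b)$ from $\phi_0$, with $b$ large.

Choose $c_0$ so that every point is within $\|\cdot\|$-distance $H/8$ of the lattice $c_0H\mathbb Z^p$. Let $\mathcal T$ be the set of lattice points with $\|t\|\le Mn^{-1/2}$. For $t\in\mathcal T$ put $b_t(y)=\phi(s_t(y)/H)$, where
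$$s_t(y)=\begin{cases}\|y\|-d-t^\top\nabla\|y\| & \text{for a curved norm},\\ \|y-t\|-d&\text{otherwise.}\end{cases}$$

For large $n$, every $b_t$ vanishes off the collar $\mathcal R=\{y:|\|y\|-d|\le2Mn^{-1/2}\}$. On $\mathcal R$ we have $s_t(y)=\|y-t\|-d+o(H)$.

For $y\in\mathcal R$, the map $t\mapsto s_t(y)$ is Lipschitz. Near $t=0$ it decreases in the direction of $y$ at a rate bounded below. The set of $t$ with $\|t\|\le2Mn^{-1/2}$ and $|s_t(y)|\le CH$ therefore has volume at most $C_MHn^{-(p-1)/2}$. Consequently,

$$\#\{t\in\mathcal T:b_t(y)\ne0\}\le C_M\beta^{1-p}.\tag{12}$$

*Step 2: the population.* Typical populations have $P_Ny=o(n^{-1/2})$ and $P_Nyy^\top\to\operatorname{Cov}Y$. We claim that they also satisfy

$$P_N\{|\|y-\gamma\|-d|\le x\}\le Cx\qquad(|\gamma|\le1,\ x\ge n^{-4/5}),\tag{13}$$

$$\max_{t\in\mathcal T}|P_N(b_ty)|=o(H),\tag{14}$$

$$\sum_{t\in\mathcal T}\{P_N(b_tz)\}^2\le C_MH\beta^{r-p}P_Nz^2\qquad\text{for all }z.\tag{15}$$

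The bound (13) is proved like (7), and it gives $P_N|b_t|\le CH$.

For (14), use polar coordinates for the norm, centered at $0$ in the curved case and at $t$ otherwise. Since $\int\phi=0$ and the density is uniformly continuous, $E\{Yb_t(Y)\}=o(H)$ uniformly in $t$. Bernstein's inequality completes the argument, because the variances are $O(H)$ and $NH\ge n^{1/4}$.

Inequality (15) is equivalent to the bound $C_MH\beta^{r-p}$ on the largest eigenvalue of the matrix $(P_Nb_tb_{t'})$. When $r=1$, (12) bounds each absolute row sum by $C_M\beta^{1-p}H$, as required.

For a curved norm, write $t=c_0Hk$ with $k\in\mathbb Z^p$. Let $x$ range over the unit sphere of the norm, and put $\nu(x)=\nabla\|x\|$. Polar coordinates and Plancherel's theorem in the radial variable give, for real $a_k$,
$$E\Big\{\sum_ka_kb_{c_0Hk}(Y)\Big\}^2\le CH\iint|\hat\phi(\tau)|^2\Big|\sum_ka_ke^{-ic_0\tau k^\top\nu(x)}\Big|^2d\tau\,dx .$$

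Substitute $\xi=\tau\nu(x)$. Positive curvature makes the Gauss map a diffeomorphism, so $d\tau\,dx\le C|\xi|^{1-p}d\xi$, and $|\tau|$ is comparable to $|\xi|$. The function $\hat\phi$ vanishes to order $p+1$ at zero and decays rapidly. The right side is therefore at most
$$CH\int_{\mathbb R^p}\Big|\sum_ka_ke^{-ic_0k^\top\xi}\Big|^2(1+|\xi|)^{-p-1}d\xi\le CH\sum_ka_k^2,$$
by Parseval's identity on each period cube.

To pass to the finite population, we use the matrix Chernoff inequality (Tropp 2012, Theorem 1.1). Suppose independent positive semidefinite matrices of dimension $J$ have norm at most $R$, and their expected sum has norm at most $u$. Then their sum has norm above $e^2u$ with probability at most $J\exp(-e^2u/R)$.

Apply this to the matrices $(b_t(y_i)b_{t'}(y_i))_{t,t'}$. We may take $u=CNH$ and, by (12), $R=C_M\beta^{1-p}$. By (11), $u/R$ is at least a positive power of $n$, while $J=|\mathcal T|$ is polynomial in $n$. This proves (15) with $r=p$.

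*Step 3: the design.* Let $u_1,\dots,u_N$ be independent and uniform on $(0,1)$. Select a unit outside $\mathcal R$ when $u_i\le\pi$. Put
$$\tilde\mu=\frac1n\sum_{y_i\notin\mathcal R}y_i1\{u_i\le\pi\}+P_N(y1_{\mathcal R}).$$
Let $T$ be the lattice point nearest to $\tilde\mu$, and set $b_T=0$ if $T\notin\mathcal T$. Lemma B.1 gives $P(T=t)\le C\beta^p$. By (12), the means $\bar b_i=Eb_T(y_i)$ satisfy $|\bar b_i|\le C_M\beta\to0$.

Select a unit in $\mathcal R$ when
$$u_i\le\pi\,\frac{1+b_T(y_i)}{1+\bar b_i}=\pi(1+e_i),\qquad e_i=\frac{b_T(y_i)-\bar b_i}{1+\bar b_i}.$$
Every unit has inclusion probability exactly $\pi$.

Let $Q(z)$ be the difference between the Horvitz–Thompson means of $z$ in this sample and in the Bernoulli sample $\{i:u_i\le\pi\}$. Given $T$, it has mean $P_N(ez)$ and variance at most $2n^{-1}P_N(z^21_{\mathcal R})$. With $\tilde z_i=z_i1_{\mathcal R}(y_i)/(1+\bar b_i)$, inequality (15) gives
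$$E\{P_N(ez)\}^2=\operatorname{Var}P_N(b_T\tilde z)\le C\beta^p\sum_t\{P_N(b_t\tilde z)\}^2\le C_MH\beta^rP_N(z^21_{\mathcal R}).$$
By (11),
$$EQ(z)^2\le C_M\Lambda^{r+1}n^{-1}P_N(z^21_{\mathcal R}).$$
This proves part 1. Since $P_N(\mathcal R)\to0$, it also proves part 2.

*Step 4: the gap.* We have $E|\tilde\mu|^2\le C/n$. Choose $M$ so that $P(T\notin\mathcal T)\le\epsilon/3$.

Given $T$, the vector $n^{-1}\sum_Sy_i-\tilde\mu$ has mean $P_N(ey)$. This is $o(H)$ by (14), the bound $P_N|b_t|\le CH$ and $\max_i|\bar b_i|\to0$. Its conditional variance is at most $CMn^{-3/2}\le CMH^2/\Lambda^2$. Moreover, $\hat\mu=n^{-1}\sum_Sy_i+O_p(n^{-1})$.

For large $\Lambda$ and $n$, we therefore have $T\in\mathcal T$ and $\|\hat\mu-T\|\le H/4$ with probability at least $1-\epsilon$. No unit with $|s_T(y_i)|\le H$ is selected. On this event, the shell $|\|y-\hat\mu\|-d|\le H/2$ contains no sampled unit.

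Now write
$$\hat D^{(l)}-\hat D=v_l(I_{\hat\mu})+w^{(l)}(I_{\hat\mu^{(l)}}-I_{\hat\mu}),\qquad x_l=\|\hat\mu^{(l)}-\hat\mu\|\le C|Z_l| .$$
The second term vanishes when $x_l\le H/2$. Otherwise its absolute value is at most $K\,w\{|\|y-\hat\mu\|-d|\le x_l\}$.

The sample is contained in the Bernoulli sample $\{i:u_i\le3\pi\}$. By (13) and Bernstein's inequality on a grid, the last quantity is at most $Cx_l$ for all such $l$, with probability tending to one. Using (2),
$$|\hat V(\hat D)^{1/2}-\hat V_{NV}^{1/2}|^2\le C\sum_lc_lx_l^21\{x_l>H/2\}\le\frac{Ch}{nH}\le\frac{C}{n\Lambda}.$$
The last step uses $h/H=1/(\beta\sqrt\kappa)\le\sqrt K/\Lambda$. Taking $\Lambda$ large proves part 3. $\square$

### Proof of Theorem 3

Let $G(\theta)=w(\psi_\theta)-\Psi(\theta)$, and let $2B$ be the ball of radius $2\bar\delta$ about $\theta_0$. Lemma B.2 and Chebyshev's inequality at $\theta_0$ give $\sup_\Theta|G|=O_p(n^{-1/2})$. By (1), $\Psi(\hat\theta)=O_p(n^{-1/2})$. Since $\dot\Psi=A+o(1)$ on $2B$, it follows that $\hat\theta-\theta_0=O_p(\sigma)$.

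Let $\hat t$ be the point of $n^{-1}\mathbb Z^q$ nearest to $\hat\theta$. For large $M$, with probability close to one, $\hat t$ belongs to
$$\mathcal T=\{t\in2B\cap n^{-1}\mathbb Z^q:|\Psi(t)|\le Mn^{-1/2}\},\qquad|\mathcal T|\le CM^qn^{q/2}.$$

Split the indices into nonrandom sets $J_1,J_2$ so that, for $a=1,2$ and all $t\in2B$, the matrix $\sum_{J_a}\operatorname{Cov}\{nw_i\psi_t(Y_i)\}$ has eigenvalues at least $cn$. Such a split exists. At $\theta_0$, a random split divides the total covariance equally up to $O_p(\sqrt n)$, and $E|\psi_t(Y_i)-\psi_{\theta_0}(Y_i)|^2\to0$ uniformly on $2B$.

For $u\ge1/n$, define
$$W_a(t,u)=\sup_{\theta\in\Theta}\frac{|\sum_{J_a}w_i\{\xi_i(\theta)-\xi_i(t)\}|}{u+|\theta-t|}.$$
With $v_i=w_i1\{i\in J_a\}$, we have $W_a(t,u)\le\sum_{j\ge0}2^{1-j}u^{-1}\Omega_v(t,2^ju)$. Lemma B.2 bounds the $L_{q+1}$ norm of this sum by $C(nu)^{-1/2}$. Hence
$$\Xi_a(t)=W_a(t,1/n)+(nh)^{1/2}W_a(t,h)\quad\text{satisfies}\quad E\,\Xi_a(t)^{q+1}\le C .$$

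We now transfer this bound to the random point $\hat t$. For all $\theta$,
$$|w(\psi_\theta)-w(\psi_t)|\le K|\theta-t|+\{\Xi_1(t)+\Xi_2(t)\}(n^{-1}+|\theta-t|).$$
If $\hat t=t$, then (1) gives $n|w(\psi_t)|\le C\{1+\Xi_1(t)+\Xi_2(t)\}$.

Suppose also that $\max_a\Xi_a(t)>x\ge1$. For the index $a$ attaining the maximum,

$$\Xi_a(t)>x\quad\text{and}\quad n|w(\psi_t)|\le3C\,\Xi_a(t).\tag{16}$$

Condition on the variables indexed by $J_a$. This fixes $\Xi_a(t)$, and Lemma B.1 applies to the other half of the sum $nw(\psi_t)$. The event (16) therefore has probability at most
$$Cn^{-q/2}E[\Xi_a(t)^q1\{\Xi_a(t)>x\}]\le Cn^{-q/2}/x .$$
Summing over $a$ and $t\in\mathcal T$ gives at most $CM^q/x$. Thus $\Xi_1(\hat t)+\Xi_2(\hat t)=O_p(1)$, and so
$$\sup_{\theta\in\Theta}\frac{|G(\theta)-G(\hat\theta)|}{h+|\theta-\hat\theta|}=O_p\{(nh)^{-1/2}\}=o_p(1).$$
Together with $\dot\Psi=A+o(1)$, this proves (4).

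For (5), expand each $m_i$ about $\theta_0$ and use $|v_l|_1\le2$. For $\theta\in2B$,

$$|v_l(\psi_\theta-\psi_{\theta_0})|\le\rho_l+4K|\theta-\hat\theta|^2,\tag{17}$$

where
$$\rho_l=\Omega_{v_l}(\theta_0,2\bar\delta)+2\bar\delta\,|v_l(\dot m(\theta_0))|+2K|v_l|_1|\hat\theta-\theta_0|^2 .$$

We have $\sum_lc_l|v_l|_1^2\le n\sum_lc_l|v_l|_2^2\le K$. Lemma B.2 with $s=2$ and Assumption 3.5(3) then give
$$|\rho|_c=O_p\{(\bar\delta/n)^{1/2}+\bar\delta\sigma+\sigma^2\}=o_p(\sigma).$$
Neither this bound nor (17) uses $nh\to\infty$. Finally, Assumption 3.5(3) gives $E|Z|_c^2\le C\sigma^2$, so Lemma 1 applies. $\square$

### Proof of Theorem 4

A norm is differentiable almost everywhere. By homogeneity, we can choose $y^*$ on the sphere, inside the given neighborhood, such that the norm has a gradient $\nu\ne0$ at $y^*-\gamma_0$.

Put $u_l=n(\hat\mu^{(l)}-\hat\mu)$, and give replicate $l$ the probability $c_l/\kappa$. Under these probabilities, the second moment of $\nu^\top u_l$ is bounded below and the third moment of $|u_l|$ is bounded above, with probability tending to one. Hence there are constants $a\in(0,1/4)$ and $R\ge1$ such that, with probability tending to one,
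$$\mathcal L=\{l:|\nu^\top u_l|\ge4a,\ \|u_l\|\le R\}\quad\text{satisfies}\quad\sum_{l\in\mathcal L}c_l\ge c\kappa .$$

Fix an integer $k$ and a small ball $\mathcal N$ about $y^*$. For an ordered $2k$-tuple $J$ of distinct indices, put
$$t_J=\sum_{i\notin J}w_iY_i+\sum_{i\in J}w_iy^*,\qquad s_i=n(\|Y_i-t_J\|-d).$$
Let $E_J$ be the event that both of the following hold:

(a) $|t_J-\gamma_0|\le\bar\delta$, and at most $M$ indices $i\notin J$ have $|s_i|\le R+1$.

(b) $Y_i\in\mathcal N$ for all $i\in J$, with $s_i\in[a,2a]$ for the first $k$ indices and $s_i\in[-2a,-a]$ for the last $k$.

Take $\mathcal N$ so small that (b) implies $n\|\hat\mu-t_J\|\le a/2$. Subgradients of a convex function converge at a point of differentiability. We may therefore also arrange that, on $E_J$ and for large $n$,

$$\big|\,n(\|Y_i-\hat\mu^{(l)}\|-\|Y_i-\hat\mu\|)+\nu^\top u_l\big|\le a\qquad(i\in J,\ l\in\mathcal L).\tag{18}$$

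For $i\notin J$, the vector $Y_i-t_J$ has a bounded density given the other variables. Thus $P(|s_i|\le R+1)\le C/n$. Also $t_J-\gamma_0=O_p(\sigma)$, uniformly in $J$. So (a) has probability at least $1/2$ for an $M$ that does not depend on $k$.

Given the variables outside $J$ and the event (a), the event (b) has probability at least $(c_k/n)^{2k}$, by the lower bound on the densities. The expected number of tuples for which $E_J$ occurs is therefore bounded away from zero.

This number of tuples is also bounded above. If some $E_J$ occurs, at most $M+2k$ units satisfy $n|\|Y_i-\hat\mu\|-d|\le R$. Every tuple whose event occurs consists of such units, so there are at most $(M+2k)^{2k}$ of them. It follows that
$$\liminf P\Big(\bigcup_JE_J\Big)>0 .$$

On $E_J$, take $l\in\mathcal L$. By (18), exactly $k$ units of $J$ cross the sphere as its center moves from $\hat\mu$ to $\hat\mu^{(l)}$, all in the same direction. At most $M$ other units cross it. Hence
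$$n|w(I_{\hat\mu^{(l)}}-I_{\hat\mu})|\ge k/K-KM .$$

Finally, write $\hat D^{(l)}-\hat D=w(I_{\hat\mu^{(l)}}-I_{\hat\mu})+v_l(I_{\hat\mu^{(l)}})$. By (2) and Hölder's inequality, $|Z|_c\le C\sigma$ with probability tending to one. Applying (17) at $\theta=(\hat\mu^{(l)},\hat D)$ gives the same bound for the $|\cdot|_c$ norm of the last term.

Since $\sqrt\kappa/n=\sigma/(nh)\ge\sigma/K$, we conclude that
$$\hat V(\hat D)^{1/2}\ge c\sigma(k/K-KM)-C\sigma$$
with probability bounded away from zero. Here $c$, $C$ and $M$ do not depend on $k$, so taking $k$ large proves the first claim. The method is not valid, because $|\hat V_{LIN}|\le C\sigma^2$ with probability tending to one. $\square$
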